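# Regular Strategies in Adversarial Patrolling Games: A Short Proof of Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klaška, Kučera, Musil and Řehák proved that regular (finite-memory) strategies approximate the value of every adversarial patrolling game with arbitrary edge lengths and imperfect detection. We give a short, self-contained proof of their theorem. It turns any Defender's strategy directly into a deterministic-update regular strategy that is almost as good. It needs no optimal strategy, compactness argument or subgame perfection. The main step is that a set of infinite weight has a finite partition with at least one part of infinite weight.

## 1 Introduction

In a *patrolling game*, a Defender walks through a directed graph in which some vertices are targets. An intrusion at a target takes a known amount of time, and the Defender can stop it only by visiting the target before that time runs out. The game is *adversarial* when the Attacker knows the Defender's randomized strategy $\gamma$, watches the walk, and chooses when and where to strike. The *value* of $\gamma$ is the protection it guarantees against such an Attacker.

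A general strategy consults the entire history, whereas synthesis algorithms search among *regular* strategies, which have finitely many memory elements. Theorem 1 of Klaška et al. [2021] justifies this restriction: both classes have the same supremum of values.

The difficulty is that the value of $\gamma$ is only an average. A good strategy may leave a target exposed after certain unlikely histories. If a finite-memory imitation returns to such a situation again and again, a patient Attacker will exploit it. Earlier proofs exclude this by constructing an exactly optimal strategy and showing that it stays optimal after every history of positive probability.

**Our contribution**

1. We prove the theorem **at full strength**, including its refinement to deterministic-update strategies, using only the definitions.
2. We replace the existence and subgame perfection of optimal strategies by **one counting argument**, which applies to an arbitrary strategy and uses a single Attacker's strategy.
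3. We replace the folding of the strategy tree by **one representative history per memory element**. The error is bounded by a three-line induction, and an explicit memory bound follows.

## 2 Related Work

The closest work is Klaška et al. [2021], whose proof has three stages. It takes the existence of an optimal strategy from Brázdil et al. [2015]. It then shows, by combining Attacker's strategies for different continuations, that every continuation of positive probability is optimal. Finally, it folds the strategy tree whenever two similar histories occur on a branch at suitably spaced depths. We keep their idea of comparing histories by detection probabilities, but need none of the three stages.

Brázdil et al. [2015] treat unit-length edges and perfect detection. They obtain an optimal strategy by a diagonal argument, discretize its probabilities, and build a finite-memory strategy from a closed set of *characteristics*, that is, mutually consistent vectors of visiting probabilities. Our recursion (1) is a version of their consistency equation. They also compute the strategy in exponential time, whereas our proof gives no algorithm. Klaška et al. [2022] prove an analogous theorem for expected detection time, again through an optimal strategy, its continuations, and folding. We do not consider that objective.

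Two of our ideas have antecedents outside patrolling. Merging histories with nearby continuation payoffs into one automaton state goes back to Kalai and Stanford [1988], who approximate subgame-perfect equilibria of discounted repeated games in this way. Keeping only the classes with infinitely many expected visits is akin to passing to the recurrent states of a Markov chain, or to the end components of a Markov decision process [de Alfaro, 1997]. What we add is the use of this second idea to dispense with optimal strategies (Lemmas 1 and 2). No result from these works is used below.

## 3 Patrolling Games

The model is that of Klaška et al. [2021].

**Patrolling graphs.** A patrolling graph $G=(V,T,E,\mathit{time},d,\alpha,\beta)$ consists of

- a finite directed graph $(V,E)$ in which every vertex has a successor;
- a non-empty set $T\subseteq V$ of targets;
- a positive integer traversal time $\mathit{time}(v,u)$ for each edge;
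- for each target $\tau$, a positive integer attack time $d(\tau)$, a cost $\alpha(\tau)\ge 0$, and a probability $\beta(\tau)\in(0,1]$ that a visit detects an ongoing intrusion.

We write $d_{\max}$ and $\alpha_{\max}$ for the largest attack time and the largest cost.

### 3.1 Defender's strategy

A *history* is a finite path in $G$. A Defender's strategy $\gamma$ assigns to each non-empty history $h$ a distribution $\gamma(h)$ on the successors of its last vertex. To the empty history it assigns an initial distribution on $V$. The probability that the walk begins with $h$ is denoted by $\operatorname{Prob}^\gamma(h)$.

### 3.2 Attacker's strategy

The Attacker sees each edge as soon as the Defender enters it. An *observation* is therefore a history with at least two vertices, whose last edge has just been entered. An Attacker's strategy $\pi$ either waits or attacks one target at each observation. He attacks at most once, so no observation at which $\pi$ attacks is a proper prefix of another. Let $\mathit{Att}(\pi,\tau)$ be the set of observations at which $\pi$ attacks $\tau$.

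### 3.3 Evaluating Defender's strategy

Suppose the Defender is just arriving at the last vertex $v$ of $h$, and an undetected intrusion at $\tau$ has $t\in\mathbb Z$ time units left. Let $q^\gamma_h(\tau,t)\in[0,1]$ be the probability that the intrusion is missed. It equals $1$ for $t<0$. For $t\ge0$,

$$
q^\gamma_h(\tau,t)=c_v(\tau)\sum_{u}\gamma(h)(u)\;q^\gamma_{hu}\bigl(\tau,\,t-\mathit{time}(v,u)\bigr), \tag{1}
$$

where $u$ ranges over the successors of $v$, and $c_v(\tau)$ is $1-\beta(\tau)$ if $v=\tau$ and $1$ otherwise.

An attack at $\tau$ after an observation $o$ with last edge $(v,u)$ earns, in expectation,

$$
\operatorname{Steal}^\gamma(o,\tau)=\alpha(\tau)\;q^\gamma_o\bigl(\tau,\,d(\tau)-\mathit{time}(v,u)\bigr).
$$

This is the quantity $\alpha(\tau)-\mathbf P^\gamma(\tau\mid o)$ of Klaška et al. [2021]. Indeed, unfolding (1) expresses $1-q$ as a sum over the paths that reach $\tau$ in time, where a path with $k$ visits to $\tau$ contributes its probability times $(1-\beta(\tau))^{k-1}\beta(\tau)$.

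The expected Attacker's utility and the values are

$$
\mathbb EU_A(\gamma,\pi)=\sum_{\tau\in T}\ \sum_{o\in \mathit{Att}(\pi,\tau)}\operatorname{Prob}^\gamma(o)\operatorname{Steal}^\gamma(o,\tau),
$$

$$
\operatorname{Val}_G(\gamma)=\alpha_{\max}-\sup_\pi \mathbb EU_A(\gamma,\pi),
\qquad
\operatorname{Val}_G=\sup_\gamma \operatorname{Val}_G(\gamma).
$$

## 4 The Method

### 4.1 Regular Defender's strategies

A *regular* strategy $\sigma$ equips each vertex with finitely many memory elements. From a pair $(v,m)$ of a vertex and one of its memory elements, it draws the next pair $(u,m')$ from a fixed distribution, where $(v,u)\in E$. It is *deterministic-update* if $m'$ is determined by $v$, $m$ and $u$.

Together with an initial pair, or a distribution on initial pairs, $\sigma$ generates a random walk in $G$. It thus induces a Defender's strategy, whose value is $\operatorname{Val}_G(\sigma)$.

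**Theorem 1** (Klaška et al. [2021]). *For every patrolling graph $G$,*

$$
\sup_{\sigma\text{ regular}}\operatorname{Val}_G(\sigma)=\operatorname{Val}_G .
$$

*The equality remains true when $\sigma$ ranges only over deterministic-update regular strategies.*

*Proof (sketch).* Take any strategy $\gamma$. Call a history safe if it has not yet offered the Attacker more than his best expected utility against $\gamma$. With positive probability the walk stays safe forever, so the expected number of safe histories along it is infinite.

Sort the safe histories into finitely many classes by their last vertex and their rounded miss probabilities. Keep the classes whose expected number of visits is infinite. The expected number of exits from the union of these classes is finite. Hence each of them contains a history whose next step is very unlikely to be an exit. The regular strategy uses these classes as memory and imitates these histories, with exits forbidden. The complete proof is in Appendix A. ∎

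### 4.2 Memory and precision

The proof gives the following more precise statement.

**Claim 1.** *Let $\gamma$ be any Defender's strategy, let $0<\delta<1$, and put $D=\sum_{\tau\in T}d(\tau)$. There is a deterministic-update regular strategy $\sigma$, with at most $(1+1/\delta)^D$ memory elements per vertex, such that*

$$
\operatorname{Val}_G(\sigma)\ \ge\ \operatorname{Val}_G(\gamma)-2\delta\, d_{\max}\alpha_{\max}.
$$

For a fixed graph, the memory needed for precision $\varepsilon$ is therefore polynomial in $1/\varepsilon$. Brázdil et al. [2015] obtained a bound of this kind in their model. The proof bounds the Attacker's gain separately on every reachable transition of $\sigma$, so the guarantee also holds against an Attacker who sees the memory.

## 5 Conclusion

Near-optimality of regular strategies follows from two properties of the game. First, no strategy can almost surely offer the Attacker more than his best expected utility. Second, miss probabilities obey an averaging recursion of bounded depth. Optimal strategies play no role. The argument does not decide whether regular strategies attain the value exactly, a question raised by Klaška et al. [2021].

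## A Proof of Theorem 1

Fix a strategy $\gamma$ and $\delta\in(0,1)$. Put $A=\sup_\pi\mathbb EU_A(\gamma,\pi)$, and write $q_h$ for $q_h^\gamma$. The *weight* of a set $Y$ of histories is

$$
w(Y)=\sum_{h\in Y}\operatorname{Prob}^\gamma(h)\in[0,\infty].
$$

Call an observation $o$ *risky* if $\operatorname{Steal}^\gamma(o,\tau)>A$ for some target $\tau$. Among the non-empty histories of positive probability under $\gamma$, let

- $S$ consist of those with no risky prefix, counting the history itself as a prefix;
- $X$ consist of the risky ones with no risky proper prefix.

**Lemma 1.** *We have $w(X)<1$ and $w(S)=\infty$.*

*Proof.* No element of $X$ is a proper prefix of another. Hence $w(X)\le1$, and the Attacker may attack exactly at the observations in $X$, each time choosing a target that earns more than $A$. If $w(X)=1$, his expected utility would exceed $A$, contradicting the definition of $A$. So $w(X)<1$.

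For each $n\ge 1$, the histories with $n$ vertices have total weight $1$, and those with a prefix in $X$ have weight at most $w(X)$. Thus $S$ has weight at least $1-w(X)>0$ at every length. ∎

Put two histories of $S$ in the same *class* if they have the same last vertex and the same numbers

$$
\lfloor q_h(\tau,t)/\delta\rfloor\qquad(\tau\in T,\ 0\le t<d(\tau)).
$$

There are at most $(1+1/\delta)^D$ classes per vertex. Write $[h]$ for the class of $h$.

Call a class *heavy* if its weight is infinite, and let $K$ be the union of the heavy classes. Since there are finitely many classes, $w(S\setminus K)<\infty$, and Lemma 1 gives $K\ne\emptyset$. For $h\in K$, define the exit probability

$$
\operatorname{exit}(h)=\sum_{u:\ hu\notin K}\gamma(h)(u).
$$

**Lemma 2.** *Every heavy class $C$ contains a history $h_C$ with $\operatorname{exit}(h_C)\le\delta$.*

*Proof.* If $h\in S$ and $\gamma(h)(u)>0$, then $hu\in S\cup X$. Distinct pairs $(h,u)$ give distinct histories $hu$, so

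$$
\sum_{h\in C}\operatorname{Prob}^\gamma(h)\operatorname{exit}(h)\ \le\ w(X)+w(S\setminus K)\ <\ \infty .
$$

If $\operatorname{exit}(h)>\delta$ throughout $C$, the left side would be at least $\delta\, w(C)=\infty$. ∎

*Proof of Claim 1 and Theorem 1.*

**The strategy.** The memory elements of $\sigma$ at a vertex $v$ are the heavy classes whose histories end in $v$. The strategy starts in an arbitrary heavy class. In a class $C$, it moves to $u$ with probability

$$
\mu_C(u)=
\begin{cases}
\gamma(h_C)(u)\big/\bigl(1-\operatorname{exit}(h_C)\bigr)&\text{if }h_Cu\in K,\\
0&\text{otherwise,}
\end{cases}
$$

and updates its memory to $[h_Cu]$. A vertex without a heavy class is never visited; give it one dummy memory element and any deterministic move. Then $\sigma$ is deterministic-update and satisfies the memory bound.

By Lemma 2, $(1-\delta)\mu_C(u)\le\gamma(h_C)(u)$ for all $u$. Hence, for every function $f$ with values in $[0,1]$,

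$$
\sum_u\mu_C(u)f(u)\ \le\ \sum_u\gamma(h_C)(u)f(u)+\delta. \tag{2}
$$

**The error.** Let $r_C(\tau,t)$ be the miss probability under $\sigma$ when the Defender arrives with memory $C$. We show by induction on $t$ that, for all $g\in K$, $\tau\in T$ and $t<d(\tau)$,

$$
r_{[g]}(\tau,t)\ \le\ q_g(\tau,t)+2\delta\max(t+1,0). \tag{3}
$$

For $t<0$, both probabilities equal $1$. For $t\ge0$, let $C=[g]$ and $h=h_C$, and let $v$ be the common last vertex of $g$ and $h$. Put $t_u=t-\mathit{time}(v,u)\le t-1$. Summing over those $u$ with $\mu_C(u)>0$, we obtain

$$
\begin{aligned}
r_C(\tau,t)
&=c_v(\tau)\sum_u\mu_C(u)\,r_{[hu]}(\tau,t_u)\\
&\le c_v(\tau)\sum_u\mu_C(u)\,q_{hu}(\tau,t_u)+2\delta t
&&\text{by induction}\\
&\le q_h(\tau,t)+\delta+2\delta t
&&\text{by (2) and (1)}\\
&\le q_g(\tau,t)+2\delta(t+1)
&&\text{since }[g]=[h].
\end{aligned}
$$

**The value.** Let $o$ be an observation of positive probability under $\sigma$, with last edge $(v,u)$. It determines the sequence of memory elements, so along this edge the memory passes from some heavy class $C$ to $[g]$, where $g=h_Cu\in K$. The observation $g$ also ends with the edge $(v,u)$, and it is not risky because $K\subseteq S$. Applying (3) with $t=d(\tau)-\mathit{time}(v,u)$ gives, for every target $\tau$,

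$$
\operatorname{Steal}^\sigma(o,\tau)
=\alpha(\tau)\,r_{[g]}(\tau,t)
\le\operatorname{Steal}^\gamma(g,\tau)+2\delta\,d_{\max}\alpha_{\max}
\le A+2\delta\,d_{\max}\alpha_{\max}.
$$

The observations at which any given $\pi$ attacks have total probability at most $1$. Therefore $\mathbb EU_A(\sigma,\pi)\le A+2\delta\,d_{\max}\alpha_{\max}$ for every $\pi$, which proves Claim 1.

Since $\gamma$ and $\delta$ were arbitrary, the supremum of $\operatorname{Val}_G(\sigma)$ over deterministic-update regular strategies is at least $\operatorname{Val}_G$. Every regular strategy induces a Defender's strategy, so none has value above $\operatorname{Val}_G$. This proves Theorem 1. ∎
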